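# An Accelerated Distributed Algorithm for Loop-Free Routing and Resource Allocation in Node-based Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A wireless node that can shift power, bandwidth or time slots among its links has a cost that depends jointly on the traffic over all of them. Zhang, Kurose, Liu and Towsley showed that Gallager's loop-free routing algorithm, with a very small scale factor, minimizes the sum of such costs in the limit. We give a loop-free distributed algorithm whose error after $m$ iterations is $O(1/m^2)$ on any directed graph. We assume stationary demand, synchronous operation, a feasible loop-free starting routing, and known bounds on the network parameters. The node costs are convex and nondecreasing, and have Lipschitz gradients on a sublevel set. A variant handles nondifferentiable costs and hard resource constraints in $O(1/\epsilon)$ iterations for error $\epsilon$, provided that costs are nonnegative and the starting routing has spare capacity. On a family of two-hop networks of growing size, no algorithm that communicates only between neighbors improves on our $1/m^2$ bound by more than a constant factor. On the same family, the earlier algorithm needs quadratically more iterations for every scale factor up to the inverse of the Lipschitz constant.

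**Index Terms**

Wireless Data Networks, Loop-Free Routing, Resource Allocation, Accelerated Gradient Methods, Lower Bounds

## I. Introduction

Routing and resource allocation in a wireless data network have to be chosen together, since the resources given to a link determine how much traffic it can carry. Zhang, Kurose, Liu and Towsley [1] studied this problem for *node-based* networks, in which every node divides a fixed budget among its adjacent links. They combined local resource optimization with Gallager's routing update [2], which we call $\Gamma$. Their main result, Theorem 6.3 of [1], states that the cost converges to its minimum when the scale factor is $\eta=1/(Mn^8)$. Here $n$ is the number of nodes and $M$ bounds the second derivatives of the cost on a sublevel set. The theorem gives no rate, and it enforces the resource budgets through a penalty that shifts the optimum.

Earlier algorithms fall roughly into two groups. Those in the first group keep one loop-free table per destination and work on any graph. They include [1], [2], the second derivative methods of [3], and the wireless algorithms of [4]. The convergence theorems in these papers are asymptotic.

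Those in the second group have rates but route differently. Gradient projection on path flows converges linearly for strongly convex link costs [5]. Gasnikov et al. [7] apply accelerated methods to a smoothed Bellman–Ford recursion, whose routes are walks that may revisit a node. The closest result to ours is due to Vu, Antonakopoulos and Mertikopoulos [6]. They obtain error $O(1/m^2)$ with variables stored at the nodes, and their method tolerates noise and needs no tuning. However, it requires an acyclic subgraph to be supplied for each source-destination pair, and marginal link costs that are bounded and Lipschitz over the whole range of traffic. In the problem of [1], the acyclic subgraphs are part of what must be found, and the cost is infinite at capacity.

In this paper we obtain the accelerated rate together with loop-free destination tables on general graphs, using only messages between neighbors. To our knowledge this combination is new. There are three results.

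1) Under the cost hypotheses of [1], with $M$ taken on a larger sublevel set, our algorithm has error $O(1/m^2)$ after $m$ iterations (Theorem 4.1). Every routing that it installs is loop-free and feasible.
2) Smoothness and the penalty can both be dropped. If costs are nonnegative and the starting routing has spare capacity, then $O(1/\epsilon)$ iterations give a feasible loop-free routing within $\epsilon$ of the optimum of the original constrained problem (Theorem 4.2).
3) For bounded degree and path length, the bound in 1) is optimal in the worst case among all algorithms that communicate between neighbors (Theorem 5.1). The update $\Gamma$ cannot attain it with any scale factor up to the inverse of the smoothness constant (Theorem 5.2).

The obstacle is that acceleration averages flows, and an average of loop-free flows can contain loops. Cancelling these one at a time is a sequential process whose length can grow with the number of links. We instead construct a distance-vector protocol whose output is always loop-free and depends smoothly on link prices. We then search for prices at which this protocol does almost as well as the average.

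Several ingredients are borrowed. Regularized Bellman equations that allow zero routing fractions are studied in [8]. The causality argument that excludes loops goes back to Tsitsiklis [9] and Vladimirsky [10], and shifted entropies are familiar from online algorithms [16]. Our averaging phase and our smoothing of costs follow Nesterov [11], and our inner loop is the accelerated method described by Tseng [12]. The price search uses the accumulative regularization of Lan, Ouyang and Zhang [13]. Recovering a primal solution from a small dual gradient is an idea used in [14]. The lower bound adapts the chain construction for distributed optimization [15]. We prove everything that we use from these sources.

Section II sets up the model, and Section III gives the protocol for fixed prices. Section IV presents the algorithm and its convergence rate. Section V gives the lower bounds, and Section VI concludes. Proofs are in the appendices.

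## II. Network Model and Assumptions

### A. Topology and Flows

The network is a directed graph $(V,E)$ with $n$ nodes. Let $E(i)$ be the set of links entering or leaving node $i$. Traffic for destination $j$ enters at node $i\ne j$ at the constant rate $r_i(j)$.

Traffic for $j$ may use a given set of links $E_j$, none of which leaves $j$. We assume that $j$ can be reached within $E_j$ from each of its sources and from both ends of each link of $E_j$. In [1], $E_j$ contains every link that does not leave $j$.

A *routing* $\phi$ assigns to each node $i\ne j$ of $E_j$ a probability vector $\phi_i(j)$ on its outgoing links in $E_j$. We require that $j$ can be reached from each such node along links with positive fractions. The node traffic $t$ and the link flows $f=f(\phi)$ are determined by

$$t_i(j)=r_i(j)+\sum_l t_l(j)\phi_{li}(j),\qquad f_{ik}=\sum_j t_i(j)\phi_{ik}(j). \tag{1}$$

The routing is *loop-free* if, for each $j$, the links with positive fractions form an acyclic graph. Let $\mathcal F$ be the convex hull of the flows of loop-free routings.

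Our bounds involve four parameters, each of which may be replaced by an upper bound.

- $R>0$ is the total demand.
- $\Delta=\max_i|E(i)|$ is the largest degree.
- $H\le n-1$ is the largest number of links on a simple path in any $E_j$.
- $\rho\le R$ is the largest demand that can reach one link. That is, it is the maximum over $e$ of the sum of $r_i(j)$ over the pairs for which $e$ lies on a simple path from $i$ to $j$ in $E_j$.

We put

$$\ell=\ln(\Delta+2),\qquad K=2\ell H^3\rho R. \tag{2}$$

Norms are Euclidean unless marked, and vector inequalities hold coordinatewise.

### B. Node Costs

Given the flows on $E(i)$, node $i$ chooses its cheapest resource allocation that supports them. Let $A_i$ be the resulting cost, including any penalty, with $A_i=\infty$ if there is no such allocation. As in [1, Section V], the joint problem reduces to minimizing

$$A(f)=\sum_i A_i\big(f|_{E(i)}\big)$$

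over routings. Throughout, each $A_i:\mathbb R_+^{E(i)}\to(-\infty,\infty]$ is convex, nondecreasing and lower semicontinuous. A routing is *feasible* if its cost is finite. We are given a feasible loop-free routing $\phi^0$, and we write $A_{\min}$ for the infimum of the cost over all routings.

*Assumption S:* There are constants $\epsilon_0>0$ and $L>0$ such that $A(f(\phi^0))\le A_{\min}+\epsilon_0$ and the following holds with $\bar A=A_{\min}+3\epsilon_0$. At every $f\ge0$ with $A(f)<\bar A$, the node costs are differentiable relative to the nonnegative orthant, and for all $f'\ge0$,

$$\min\{A(f'),\bar A\}\le Q(f,f'):=A(f)+\langle\nabla A(f),f'-f\rangle+\frac L2\|f'-f\|^2. \tag{3}$$

This assumption allows costs that become infinite at capacity. It needs neither second derivatives nor strictly positive marginal costs. Part (b) of the next lemma shows that it covers the setting of [1].

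*Lemma 2.1:*

(a) The value $A_{\min}$ is attained by a loop-free routing and equals the minimum of $A$ over $\mathcal F$. Any $f,f'\in\mathcal F$ satisfy $\|f-f'\|^2\le K$.

(b) Suppose that the node costs are twice continuously differentiable where finite, and tend to infinity at the resource boundary. Let $\epsilon_0>0$ bound the error of $\phi^0$, and let $M$ bound the second partial derivatives of $A$ on $\{A\le\bar A\}$. Then Assumption S holds with $L=2\Delta M$.

*Proof:* See Appendix A. ■

### C. Distributed Computation

Nodes work in synchronous rounds with exact arithmetic. In each round, the two ends of a link may exchange messages. Each node knows its own cost function, demands and usable links, together with $R,\Delta,H,\rho$ and the constants in the hypotheses of the theorem being applied. It need not know $A_{\min}$. The marginal cost $\partial A/\partial f_{ik}$ is the sum of one term from $i$ and one from $k$, so computing $\nabla A$ takes one round.

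## III. Loop-Free Routing for Fixed Prices

Fix a price $p_{ik}\ge0$ on every link and an accuracy $\beta>0$. Put

$$\mu=\frac{\beta}{2\ell HR},\qquad \Lambda=\frac K\beta=\frac{H^2\rho}{\mu}. \tag{4}$$

A node that splits its traffic according to a probability vector $\varphi$ is charged $\mu\psi(\varphi)$ per unit of traffic, where

$$\psi(\varphi)=\ell+\sum_k\int_0^{\varphi_k}\ln(1+\Delta s)\,ds .$$

The integral makes the best split vary smoothly with the prices. The constant $\ell$ is a toll on each hop, and it is large enough to exclude loops.

For each destination $j$, node $j$ keeps the label $0$ and all other nodes of $E_j$ start with the label $\pi_i^{(0)}(j)=\infty$. For $H$ rounds they compute

$$\pi_i^{(h+1)}(j)=\min_\varphi\Big\{\sum_k\varphi_k\big(p_{ik}+\pi_k^{(h)}(j)\big)+\mu\psi(\varphi)\Big\}, \tag{5}$$

where $\varphi$ ranges over probability vectors on the links of $E_j$ leaving $i$, and $0\cdot\infty=0$. When the minimum is finite, the minimizer is

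$$\varphi_k=\frac1\Delta\Big[\exp\Big(\frac{\lambda-p_{ik}-\pi_k^{(h)}(j)}{\mu}\Big)-1\Big]_+ ,$$

with $\lambda$ chosen to make the fractions sum to one. Let $\phi[p]$ consist of the minimizers for the final labels $\pi^{(H)}$, and define

$$z(p)=f(\phi[p]),\qquad S(p)=\sum_{i,j}r_i(j)\,\pi_i^{(H)}(j).$$

*Theorem 3.1:* For all $p,p'\ge0$, the vector $\pi^{(H)}$ is a fixed point of (5) and $\phi[p]$ is a loop-free routing. Moreover,

$$\langle p,z(p)\rangle\le S(p)\le\langle p,f\rangle+\beta\qquad\text{for all }f\in\mathcal F, \tag{6}$$

$$\frac{1}{2\Lambda}\|z(p)-z(p')\|^2\le S(p')+\langle p-p',z(p')\rangle-S(p)\le\frac\Lambda2\|p-p'\|^2. \tag{7}$$

In particular, $S$ is concave with gradient $z$, and $z$ is $\Lambda$-Lipschitz.

*Proof:* See Appendix B. ■

Since $\phi[p]$ is loop-free, the nodes can compute $z(p)$ from (1) in $H$ further rounds. An *iteration* consists of at most one evaluation of $\nabla A$ and at most one of $z$. It takes $O(H)$ rounds, and each message holds $O(1)$ numbers per destination.

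## IV. Searching for Optimal Routing

### A. A Distributed Algorithm

Increasing $L$ preserves Assumption S, so we replace $L$ by $\max\{L,\epsilon_0/K\}$. The algorithm runs in epochs with $\epsilon=\epsilon_0,\epsilon_0/4,\epsilon_0/16,\dots$. An epoch starts from an installed loop-free routing $\phi$ with error at most $\epsilon$. It runs the protocol of Section III with $\beta=\epsilon/200$, and uses

$$\kappa=L\Lambda=\frac{200LK}{\epsilon}\ge200,\qquad \tau=\frac1{\sqrt{2\kappa}}. \tag{8}$$

**Phase I (averaging).** Set $x_{-1}=x_0=f(\phi)$, $p_0=0$ and $N=\lceil6/\tau\rceil$. For $k=0,\dots,N-1$, compute

$$\begin{aligned}
y_k&=x_k+(1-\tau)(x_k-x_{k-1}),\\
p_{k+1}&=(1-\tau)p_k+\tau\nabla A(y_k),\\
x_{k+1}&=(1-\tau)x_k+\tau z(p_{k+1}).
\end{aligned} \tag{9}$$

The flow $x=x_N$ has nearly minimum cost, but it may contain loops.

**Phase II (price search).** Set $c_0=v_0=\nabla A(x)$, and let $T$ be the least integer with $4^T\ge\kappa$. For $s=0,\dots,T-1$, put

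$$\sigma_s=4^s/L,\qquad N_s=\lceil16\cdot2^{-s}\sqrt\kappa\,\rceil,\qquad a_0=u_0=v_s .$$

For $k=1,\dots,N_s$, with $\theta_k=2/(k+1)$, compute

$$\begin{aligned}
\tilde u_k&=(1-\theta_k)u_{k-1}+\theta_ka_{k-1},\\
a_k&=\left[\frac{\sigma_sc_s+\theta_k\Lambda a_{k-1}+z(\tilde u_k)-x}{\sigma_s+\theta_k\Lambda}\right]_+,\\
u_k&=(1-\theta_k)u_{k-1}+\theta_ka_k .
\end{aligned} \tag{10}$$

Then set $v_{s+1}=u_{N_s}$ and $c_{s+1}=(c_s+3v_{s+1})/4$. This update pushes up the price of a link whose flow exceeds its target in $x$.

At the end of the epoch the nodes install $\phi[v_T]$, and each node allocates its resources for the flows $z(v_T)$. Apart from evaluating $\nabla A$ and $z$, every operation concerns a single link. The algorithm needs no global sums, line searches or blocked sets.

### B. Convergence Rate

*Theorem 4.1:* Under Assumption S, the algorithm evaluates marginal costs only at flows with cost below $\bar A$, and every installed routing is loop-free and feasible. The routing $\phi^m$ in place after $m\ge1$ iterations satisfies

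$$A(f(\phi^m))-A_{\min}\le\frac{C\max\{LK,\epsilon_0\}}{m^2},\qquad C=1220^2. \tag{11}$$

*Proof:* See Appendix C. ■

In the setting of [1], Lemma 2.1(b) turns (11) into

$$O\!\left(\frac{M\Delta\ln(\Delta+2)\,n^3R^2+\epsilon_0}{m^2}\right).$$

We have not tried to make $C$ small. The algorithm differs from $\Gamma$ in three practical respects. It evaluates marginal costs at forecast flows and changes the installed tables only once per epoch. A link may carry $O(H)$ messages per destination in an iteration, against $O(1)$ for $\Gamma$. Finally, the installed cost obeys (11) but need not decrease at every epoch.

### C. Nondifferentiable Costs and Hard Constraints

Without the penalty, a node cost can jump to infinity at the resource boundary. It can also have kinks, for instance when capacity is piecewise linear in the resources. For these cases, node $i$ uses the cost

$$\tilde A_i(f)=\min_{w\ge0}\Big\{A_i(w)+\frac\lambda2\|f+\zeta\mathbf 1-w\|^2\Big\},\qquad f\in\mathbb R_+^{E(i)}, \tag{12}$$

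where $\mathbf 1$ is the all-ones vector. This is its own resource allocation problem with a quadratic charge for unserved traffic. We run the algorithm on these costs and install only the last routing.

*Theorem 4.2:* Drop Assumption S, and suppose that each node can solve (12). In each case below, suitable $\lambda$ and $\zeta$ give a feasible loop-free routing of cost at most $A_{\min}+\epsilon$.

(a) Suppose that all $A_i\ge0$ and that $A(f(\phi^0)+\gamma\mathbf 1)\le A_0<\infty$ for some $\gamma>0$. For $0<\epsilon\le A_0$, the number of iterations is

$$O\Big(\frac{A_0\sqrt K}{\gamma\epsilon}+\sqrt{A_0/\epsilon}\Big).$$

(b) Suppose that each $A_i$ is finite and grows by at most $B$ per unit increase in any one link flow. For $0<\epsilon\le BR$, the number of iterations is $O\big(B\sqrt{|E|K}/\epsilon\big)$.

*Proof:* See Appendix D. ■

Part (a) applies to the unpenalized problem (21) of [1], and the routing it produces satisfies the resource constraints exactly.

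## V. Worst-Case Examples

### A. A Lower Bound for All Distributed Algorithms

Let $J\ge3$ be odd. Take sources $s_1,\dots,s_J$, relays $v_0,\dots,v_J$ and destinations $d_1,\dots,d_J$. Source $s_i$ has demand $r$ for $d_i$. It has links to $v_{i-1}$ and $v_i$, each of which has a link to $d_i$. Thus

$$H=2,\quad\Delta=4,\quad\rho=r,\quad R=Jr,\quad|E|=4J .$$

Initially every source splits its traffic equally.

Only relays have costs. A relay with total incoming flow $u$ pays $D(u)$, except for one end relay, which pays $D(u+r)$. That relay is $v_0$ in the *left instance* and $v_J$ in the *right instance*. The choice $D(u)=Lu^2/4$ satisfies Assumption S with constant $L$ and $\epsilon_0=Lr^2/8$. The choice $D(u)=B[u-r]_+$ satisfies the hypothesis of Theorem 4.2(b).

*Theorem 5.1:* Consider any algorithm, possibly randomized, in which each cost function is initially known only to its own node and neighbors exchange messages of unlimited size. After fewer than $J$ rounds, its expected error on one of the two instances is at least

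$$\frac{L\rho R}{4J(J+1)}\quad\text{for }D(u)=\frac{Lu^2}4,\qquad\qquad \frac{BR}{2J}\quad\text{for }D(u)=B[u-r]_+ .$$

*Proof:* See Appendix E. ■

On this family $K=O(\rho R)$, $|E|K=O(R^2)$, and an iteration takes $O(1)$ rounds. Theorems 4.1 and 4.2(b) therefore match these two bounds up to absolute constants. The examples grow with the number of rounds, so they do not rule out faster eventual convergence on a fixed network.

### B. A Lower Bound for Gallager's Update

*Theorem 5.2:* Run the algorithm $\Gamma$ of [1] on the left instance with $D(u)=Lu^2/4$ and any scale factor $0<\eta\le1/L$. After $m\le(J+1)^2/10$ iterations its error is at least

$$\epsilon_J=\frac{L\rho R}{16J(J+1)} .$$

*Proof:* See Appendix E. ■

This range of $\eta$ includes the value $1/(Mn^8)$ of [1]. To get below $\epsilon_J$, the update $\Gamma$ needs $\Omega(L\rho R/\epsilon_J)$ iterations, while our algorithm needs $O(\sqrt{L\rho R/\epsilon_J})$. A sharper analysis of $\Gamma$ in this range therefore cannot give (11).

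## VI. Conclusion

For convex nondecreasing node costs that are smooth on a sublevel set, joint resource allocation and routing can be solved with error $O(1/m^2)$ while keeping loop-free destination tables and communicating only between neighbors. The bound is optimal in the worst case when degree and path length are bounded. The same method handles hard resource constraints in $O(1/\epsilon)$ iterations when costs are nonnegative and the starting routing has spare capacity. We have not determined the best dependence on $H$ and $\Delta$, and we have not treated asynchronous operation or changing demand.

## References

[1] C. Zhang, J. Kurose, Y. Liu and D. Towsley, "An optimal distributed algorithm for joint resource allocation and routing in node-based wireless networks," manuscript, University of Massachusetts, Amherst.

[2] R. G. Gallager, "A minimum delay routing algorithm using distributed computation," *IEEE Trans. Commun.*, vol. 25, no. 1, 1977.

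[3] D. P. Bertsekas, E. M. Gafni and R. G. Gallager, "Second derivative algorithms for minimum delay distributed routing in networks," *IEEE Trans. Commun.*, vol. 32, no. 8, 1984.

[4] Y. Xi and E. M. Yeh, "Node-based optimal power control, routing, and congestion control in wireless networks," arXiv:cs/0605052.

[5] Z.-Q. Luo and P. Tseng, "On the rate of convergence of a distributed asynchronous routing algorithm," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[6] D. Q. Vu, K. Antonakopoulos and P. Mertikopoulos, "Routing in an uncertain world: Adaptivity, efficiency, and equilibrium," arXiv:2201.02985.

[7] A. Gasnikov, E. Gasnikova, P. Dvurechensky, E. Ershov and A. Lagunovskaya, "Efficient calculation of stochastic equilibriums in the Beckmann's and stable dynamic models," arXiv:1505.07492.

[8] R. Yao and K. Zhang, "Perturbed utility Markovian traffic equilibrium: Theory and computation," arXiv:2607.09568.

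[9] J. N. Tsitsiklis, "Efficient algorithms for globally optimal trajectories," *IEEE Trans. Automat. Control*, vol. 40, 1995.

[10] A. Vladimirsky, "Label-setting methods for multimode stochastic shortest path problems on graphs," arXiv:0707.0335.

[11] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, 2005.

[12] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[13] G. Lan, Y. Ouyang and Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," arXiv:2310.12139.

[14] O. Devolder, F. Glineur and Y. Nesterov, "Double smoothing technique for large-scale linearly constrained convex optimization," *SIAM J. Optim.*, vol. 22, 2012.

[15] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *ICML*, 2017.

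[16] N. Buchbinder, S. Chen and J. Naor, "Competitive analysis via regularization," in *SODA*, 2014.

## VII. Appendix A

*Proof of Lemma 2.1:* (a) The flow of any routing, and any point of $\mathcal F$, is a sum over destinations of flows that satisfy conservation. Subtract circulations from each summand until it is acyclic. This does not increase $A$.

The remaining flow defines routing fractions at the nodes that carry traffic for $j$. Let every other node forward along a path with fewest links to the set consisting of these nodes and $j$. The result is a loop-free routing with the remaining flow. Thus the infima over all routings, over loop-free routings and over $\mathcal F$ agree. The loop-free routings form a compact set on which $f$ is continuous, so lower semicontinuity gives attainment.

Every $f\in\mathcal F$ has entries in $[0,\rho]$ whose sum is at most $HR$. Hence $\|f-f'\|^2\le\|f\|^2+\|f'\|^2\le2\rho HR\le K$.

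(b) The Hessian of $A$ is positive semidefinite, so on $\{A\le\bar A\}$ its entries are at most $M$ in absolute value. An entry vanishes unless its two links share an end, so each row has at most $2\Delta$ nonzero entries. The norm of the Hessian is therefore at most $L=2\Delta M$.

Let $A(f)<\bar A$ and $f'\ge0$. If $Q(f,f')\ge\bar A$, then (3) holds. Otherwise the convex function $Q(f,\cdot)$ is below $\bar A$ on the segment from $f$ to $f'$. Let $f''$ be the farthest point of this segment such that $A\le\bar A$ between $f$ and $f''$. Taylor's theorem gives $A(f'')\le Q(f,f'')<\bar A$. Since $A$ is continuous as an extended-valued function, this forces $f''=f'$. ■

## VIII. Appendix B

*Proof of Theorem 3.1:* Fix a destination $j$ and omit it from the notation. On probability vectors we have $\ell\le\psi\le2\ell$. The Hessian of $\psi$ is diagonal with entries $(\varphi_k+1/\Delta)^{-1}$, and $\sum_k(\varphi_k+1/\Delta)\le2$. Cauchy's inequality gives

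$$v^{\mathsf T}\nabla^2\psi(\varphi)\,v\ge\tfrac12\|v\|_1^2\quad\text{for all }v. \tag{B1}$$

*Loop freedom.* The update (5) is monotone in the labels, so the labels never increase. They are nonnegative, and they are finite after $H$ rounds. By continuity their limit $\pi$ is a fixed point.

Put $q_{ik}=p_{ik}+\pi_k$, and let $\phi_i$ be the minimizer in (5) for $\pi$. The optimality conditions give a number $\lambda_i$ such that

$$q_{ik}+\mu\ln(1+\Delta\phi_{ik})=\lambda_i\quad\text{whenever }\phi_{ik}>0 .$$

On these links, $\lambda_i-\mu\ell\le q_{ik}<\lambda_i$. Therefore

$$\pi_i=\sum_k\phi_{ik}q_{ik}+\mu\psi(\phi_i)\ge\lambda_i-\mu\ell+\mu\ell=\lambda_i .$$

It follows that $\pi_i>q_{ik}\ge\pi_k$ whenever $\phi_{ik}>0$, so $\phi$ has no loops. Every node other than $j$ has a successor, so all maximal paths of $\phi$ end at $j$. They have at most $H$ links.

*Termination.* We claim that $\pi_i^{(h)}=\pi_i$ if all paths of $\phi$ from $i$ have at most $h$ links. This holds for $i=j$. For other nodes, induction on $h$ gives

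$$\pi_i\le\pi_i^{(h)}\le\sum_k\phi_{ik}\big(p_{ik}+\pi_k^{(h-1)}\big)+\mu\psi(\phi_i)=\pi_i .$$

Hence $\pi^{(H)}=\pi$, and $\phi$ is the part of $\phi[p]$ for destination $j$.

*Comparison with another routing.* Let $\phi'$ be loop-free, and consider a packet that starts at a source $s$ and follows $\phi'$ at random. Let $\alpha_i$ be the probability that it visits $i\ne j$, so that $\sum_i\alpha_i\le H$. Let $\chi'$ be the expected link incidence vector of its path, and let $\chi$ be the corresponding vector for $\phi$.

Telescoping along the path gives $\sum_i\alpha_i(\pi_i-\sum_k\phi'_{ik}\pi_k)=\pi_s$. By (B1) and the optimality of $\phi_i$,

$$\begin{aligned}
\langle p,\chi'\rangle+\mu\sum_i\alpha_i\psi(\phi_i')-\pi_s
&=\sum_i\alpha_i\Big(\sum_k\phi'_{ik}q_{ik}+\mu\psi(\phi'_i)-\pi_i\Big)\\
&\ge\frac\mu4\sum_i\alpha_i\|\phi_i'-\phi_i\|_1^2 .
\end{aligned} \tag{B2}$$

The left side is zero when $\phi'=\phi$.

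Now start a second packet at $s$ that follows $\phi$. Until the packets first separate, couple their next hops so that they differ at node $i$ with probability $\frac12\|\phi_i'-\phi_i\|_1$. The probability that they ever separate is at most $\frac12\sum_i\alpha_i\|\phi'_i-\phi_i\|_1$. The incidence vectors of their paths are at distance at most $\sqrt{2H}$. Consequently,

$$\|\chi'-\chi\|^2\le\frac H2\Big(\sum_i\alpha_i\|\phi_i'-\phi_i\|_1\Big)^2\le\frac{H^2}2\sum_i\alpha_i\|\phi_i'-\phi_i\|_1^2 .$$

The right side of (B2) is thus at least $\mu\|\chi'-\chi\|^2/(2H^2)$.

*Summing over demands.* Let $\omega(\phi')$ be the sum of $\mu\sum_i\alpha_i\psi(\phi_i')$ over all source-destination pairs, weighted by their demands. It does not depend on $p$, and $0\le\omega(\phi')\le2\mu\ell HR=\beta$. Cauchy's inequality on each link and the definition of $\rho$ give

$$\|f(\phi')-z(p)\|^2\le\rho\sum_{s,j}r_s(j)\|\chi'-\chi\|^2 ,$$

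where $\chi$ and $\chi'$ refer to the pair $(s,j)$. Summing (B2), we obtain

$$\langle p,f(\phi')\rangle+\omega(\phi')\ge S(p)+\frac1{2\Lambda}\|f(\phi')-z(p)\|^2, \tag{B3}$$

and also $S(p)=\langle p,z(p)\rangle+\omega(\phi[p])$. These two relations give (6) for loop-free flows, and hence on $\mathcal F$ by linearity.

Taking $\phi'=\phi[p']$ in (B3) gives the first inequality of (7). Denote the middle expression of (7) by $I(p,p')$. Then

$$\begin{aligned}
I(p,p')&=\langle p-p',z(p')-z(p)\rangle-I(p',p)\\
&\le\langle p-p',z(p')-z(p)\rangle-\frac{\|z(p')-z(p)\|^2}{2\Lambda}\le\frac\Lambda2\|p-p'\|^2 .
\end{aligned}$$

This is the second inequality. ■

## IX. Appendix C

We prove Theorem 4.1 with three lemmas about a single epoch. The first analyzes Phase I, the second analyzes the inner loop (10), and the third bounds the cost of the installed routing.

Subtract a constant from $A$ so that $A_{\min}=0$. Then $A\ge0$ on $\mathcal F$ and $\bar A\ge3\epsilon$. Assume that the epoch starts with $A(x_0)\le\epsilon=200\beta$. By (3), whenever $A(f)<\bar A$ and $Q(f,f')<\bar A$, we have $A(f')\le Q(f,f')$.

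*Lemma 9.1:* In Phase I, all $x_k$ and $y_k$ lie in $\mathcal F$ and have cost below $\bar A$. All prices are nonnegative, and $A(x_N)\le2\beta$.

*Proof:* Write $z_k=z(p_k)$ and $g_k=\nabla A(y_k)$. Define

$$\hat A_k(f)=A(y_k)+\langle g_k,f-y_k\rangle,\qquad b_0=0,\qquad b_{k+1}=(1-\tau)b_k+\tau\hat A_k(0).$$

The function $b_k+\langle p_k,\cdot\rangle$ is a convex combination of $0,\hat A_0,\dots,\hat A_{k-1}$, so it is at most $A$ on $\mathcal F$. Applying (6) at a minimizer of $A$ gives

$$b_k+S(p_k)\le\beta. \tag{C1}$$

Put $G_k=A(x_k)-b_k-S(p_k)$. Since $S(0)\ge0$, we have $G_0\le\epsilon$. We show by induction that the iteration is well defined and that

$$G_k\le(1-\tau)^k\epsilon+\beta/4. \tag{C2}$$

By (C1), this implies $A(x_k)\le\epsilon+5\beta/4<\bar A$. Suppose that these statements hold up to index $k$.

*The point $y_k$.* For $k=0$ we have $y_0=x_0$. For $k\ge1$, (9) gives

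$$x_k-x_{k-1}=\tau(z_k-x_{k-1}),\qquad y_k=(1-\tau)x_k+\tau z_k\in\mathcal F .$$

Since $L\tau^2=1/(2\Lambda)$, Lemma 2.1(a) gives $L\|x_k-x_{k-1}\|^2\le\beta/2$. By (3), $Q(x_k,x_{k-1})\ge0$, and so

$$\langle\nabla A(x_k),x_k-x_{k-1}\rangle\le A(x_k)+\beta/4 .$$

Therefore

$$Q(x_k,y_k)\le2A(x_k)+\beta/2\le2\epsilon+3\beta<\bar A .$$

Thus $A(y_k)<\bar A$ and $g_k$ exists. It is nonnegative because $A$ is nondecreasing. Hence $p_{k+1}\ge0$ and $x_{k+1}\in\mathcal F$.

*The point $x_{k+1}$.* Let $W=S(p_{k+1})-\langle p_{k+1},z_{k+1}\rangle$, which is nonnegative by (6). The first inequality of (7) gives

$$\begin{aligned}
S(p_{k+1})&=(1-\tau)\big(\langle p_k,z_{k+1}\rangle+W\big)+\tau\big(\langle g_k,z_{k+1}\rangle+W\big)\\
&\ge(1-\tau)\Big(S(p_k)+\frac{\|z_{k+1}-z_k\|^2}{2\Lambda}\Big)+\tau\langle g_k,z_{k+1}\rangle .
\end{aligned}$$

Since $\hat A_k(x_k)\le A(x_k)$, we also have

$$Q(y_k,x_{k+1})\le(1-\tau)A(x_k)+\tau\hat A_k(z_{k+1})+\frac L2\|x_{k+1}-y_k\|^2 .$$

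Subtracting,

$$\begin{aligned}
Q(y_k,x_{k+1})-b_{k+1}-S(p_{k+1})\le{}&(1-\tau)G_k+\frac L2\|x_{k+1}-y_k\|^2\\
&-\frac{1-\tau}{2\Lambda}\|z_{k+1}-z_k\|^2 .
\end{aligned} \tag{C3}$$

For $k\ge1$ we have $x_{k+1}-y_k=\tau(z_{k+1}-z_k)$. The last two terms of (C3) then have a nonpositive sum, because $L\tau^2=1/(2\Lambda)$ and $\tau\le1/2$. For $k=0$ we have $x_1-y_0=\tau(z_1-x_0)$, so their sum is at most $\beta/4$, while $G_0\le\epsilon$.

In both cases the right side of (C3) is at most $(1-\tau)^{k+1}\epsilon+\beta/4$. By (C1), $Q(y_k,x_{k+1})<\bar A$. Hence $A(x_{k+1})\le Q(y_k,x_{k+1})$, which proves (C2) for $k+1$.

Finally, $A(x_N)\le200e^{-6}\beta+5\beta/4\le2\beta$. ■

For Phase II, define on $p\ge0$

$$\Psi(p)=\langle p,x\rangle-S(p),\qquad F_s(p)=\Psi(p)+\frac{\sigma_s}2\|p-c_s\|^2\quad(0\le s\le T),$$

with $\sigma_T=4^T/L$. Let $\hat p_s$ be the minimizer of $F_s$. By (7), $\Psi$ is convex with gradient $x-z(p)$, and it exceeds its linearization at $p'$ by at most $\frac\Lambda2\|p-p'\|^2$. All prices used in (10) are nonnegative.

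*Lemma 9.2:* For $0\le s<T$,

$$\|v_{s+1}-\hat p_s\|\le\tfrac18\|v_s-\hat p_s\| .$$

*Proof:* Omit $s$ from $F_s$, $\sigma_s$ and $\hat p_s$. Let $\hat F_k$ be $F$ with $\Psi$ replaced by its linearization at $\tilde u_k$. Then $\hat F_k$ is convex and $\hat F_k\le F$. Since $u_k-\tilde u_k=\theta_k(a_k-a_{k-1})$,

$$F(u_k)\le(1-\theta_k)F(u_{k-1})+\theta_k\Big(\hat F_k(a_k)+\frac{\theta_k\Lambda}2\|a_k-a_{k-1}\|^2\Big).$$

By (10), $a_k$ minimizes $\hat F_k(a)+\frac{\theta_k\Lambda}2\|a-a_{k-1}\|^2$ over $a\ge0$. This function is $\theta_k\Lambda$-strongly convex, so the expression in the large parentheses is at most

$$F(\hat p)+\frac{\theta_k\Lambda}2\big(\|\hat p-a_{k-1}\|^2-\|\hat p-a_k\|^2\big).$$

Subtract $F(\hat p)$ from the inequality for $F(u_k)$, divide by $\theta_k^2$, and sum over $k$. Since $\theta_1=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$ for $k\ge2$, we get

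$$\frac\sigma2\|v_{s+1}-\hat p\|^2\le F(v_{s+1})-F(\hat p)\le\frac{2\Lambda}{(N_s+1)^2}\|v_s-\hat p\|^2 .$$

The lemma follows from $N_s\ge16\sqrt{\Lambda/\sigma}$. ■

*Lemma 9.3:* $A(z(v_T))\le42\beta<\epsilon/4$.

*Proof:* Put $g=\nabla A(x)$, $\delta=\|\hat p_0-g\|$ and $\xi_s=\sigma_s(\hat p_s-c_s)$. The optimality conditions for $F_s$ give vectors $\nu_s$ with

$$z(\hat p_s)+\nu_s=x+\xi_s,\qquad\nu_s\ge0,\qquad\langle\nu_s,\hat p_s\rangle=0. \tag{C4}$$

*Bounding $\delta$.* By (C4) and monotonicity, $A(x+\xi_0)\ge A(z(\hat p_0))\ge0$. So (3) gives $Q(x,x+\xi_0)\ge0$. Since $g=\hat p_0-L\xi_0$, relations (C4) and (6) and Lemma 9.1 give

$$0\le Q(x,x+\xi_0)=A(x)+\langle\hat p_0,z(\hat p_0)-x\rangle-\frac{\delta^2}{2L}\le3\beta-\frac{\delta^2}{2L}.$$

Hence

$$\delta^2\le6L\beta. \tag{C5}$$

*Movement of the prices.* This step follows [13, Proposition 2.1]. Up to an additive constant,

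$$F_{s+1}(p)=F_s(p)+\frac{3\sigma_s}2\|p-v_{s+1}\|^2 .$$

Adding the inequalities $F_s(\hat p_s)\le F_s(\hat p_{s+1})$ and $F_{s+1}(\hat p_{s+1})\le F_{s+1}(\hat p_s)$ shows that $\hat p_{s+1}$ is at least as close to $v_{s+1}$ as $\hat p_s$ is. With Lemma 9.2, induction gives

$$\|\hat p_{s+1}-v_{s+1}\|\le\|\hat p_s-v_{s+1}\|\le8^{-s-1}\delta. \tag{C6}$$

The definition of $c_{s+1}$ gives

$$\xi_{s+1}-\xi_s=\sigma_s\big(4(\hat p_{s+1}-v_{s+1})-(\hat p_s-v_{s+1})\big).$$

By (C6), $\|\xi_{s+1}-\xi_s\|\le\frac58\,2^{-s}\delta/L$ and $\|\hat p_{s+1}-\hat p_s\|\le2\cdot8^{-s-1}\delta$. Since $\|\xi_0\|=\delta/L$, summing over $s$ yields

$$\|\xi_T\|\le\frac{9\delta}{4L},\qquad\|\hat p_T-g\|\le\frac{9\delta}7. \tag{C7}$$

*The installed flow.* Put $w=z(v_T)+\nu_T$, so that $w\ge z(v_T)$. We have $\Lambda\le4^T/L$, and $T\ge4$ because $\kappa\ge200$. Since $z$ is $\Lambda$-Lipschitz, (C4), (C6) and (C7) give

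$$\|w-x\|\le\|\xi_T\|+\Lambda8^{-T}\delta\le\frac{5\delta}{2L}. \tag{C8}$$

Using (6), then (7), and then (6) again,

$$\begin{aligned}
\langle\hat p_T,z(v_T)\rangle&\le S(v_T)+\langle\hat p_T-v_T,z(v_T)\rangle\\
&\le S(\hat p_T)+\frac\Lambda2\|\hat p_T-v_T\|^2\\
&\le\langle\hat p_T,x\rangle+\beta+\frac{16^{-T}\delta^2}{2L}.
\end{aligned}$$

Because $\langle\hat p_T,\nu_T\rangle=0$,

$$\langle g,w-x\rangle=\langle\hat p_T,z(v_T)-x\rangle+\langle g-\hat p_T,w-x\rangle .$$

Combining these relations with (C5), (C7), (C8) and $A(x)\le2\beta$,

$$Q(x,w)\le3\beta+\Big(\frac{16^{-T}}2+\frac{45}{14}+\frac{25}8\Big)\frac{\delta^2}L\le3\beta+\frac{13}2\cdot6\beta=42\beta<\bar A .$$

Therefore $A(z(v_T))\le A(w)\le Q(x,w)\le42\beta$. ■

*Proof of Theorem 4.1:* By Theorem 3.1 and Lemma 9.3, each epoch installs a feasible loop-free routing that satisfies the starting condition of the next epoch. Lemma 9.1 gives the claim about marginal costs.

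For $s<T$ we have $2^{-s}\sqrt\kappa>1$, so $N_s\le17\cdot2^{-s}\sqrt\kappa$. The number of iterations in an epoch is therefore at most

$$N+\sum_{s<T}N_s+2\le(6\sqrt2+34)\sqrt\kappa+3\le43\sqrt\kappa\le610\sqrt{LK/\epsilon}.$$

This bound doubles from one epoch to the next. If the first unfinished epoch after $m$ iterations has parameter $\epsilon$, then $m\le1220\sqrt{LK/\epsilon}$ and $\phi^m$ has error at most $\epsilon$. Recalling that $L$ was replaced by $\max\{L,\epsilon_0/K\}$, we obtain (11). ■

## X. Appendix D

*Proof of Theorem 4.2:* The function $\tilde A_i$ is a translate of the Moreau envelope of $A_i$. It is therefore finite and convex, and its gradient $\lambda(f+\zeta\mathbf 1-w_i)$ is $\lambda$-Lipschitz, where $w_i$ is the minimizer in (12).

For $f\ge0$ we have $w_i\le f+\zeta\mathbf 1$, since otherwise truncating $w_i$ would lower the objective. So $\tilde A_i$ is nondecreasing. Each link has two ends, so $\tilde A=\sum_i\tilde A_i$ satisfies Assumption S with $L=2\lambda$ and any valid $\epsilon_0$. Also $\tilde A(f)\le A(f+\zeta\mathbf 1)$.

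Write $f^0=f(\phi^0)$, and let $f^*$ minimize $A$ over $\mathcal F$. We run the algorithm on $\tilde A$ until the bound (11) guarantees a loop-free routing whose flow $f$ satisfies

$$\tilde A(f)\le\tilde A_{\min}+\epsilon/2. \tag{D1}$$

(a) Choose

$$\zeta=\frac{\gamma\epsilon}{2A_0},\qquad\lambda=\frac{4A_0}{\gamma\zeta}=\frac{8A_0^2}{\gamma^2\epsilon}.$$

Since $\tilde A\ge0$ and $\tilde A(f^0)\le A_0$, we may take $\epsilon_0=A_0$. Theorem 4.1 then gives (D1) in the stated number of iterations.

With $\theta=\zeta/\gamma$, convexity gives

$$\tilde A_{\min}\le A\big((1-\theta)f^*+\theta(f^0+\gamma\mathbf 1)\big)\le A_{\min}+\epsilon/2 .$$

Let $w_i$ be the minimizers in (12) at $f$. Put

$$W=\sum_iA_i(w_i),\qquad\delta=\max_i\max_{e\in E(i)}(f_e+\zeta-w_{i,e})\ge0 .$$

By (D1),

$$W+\frac\lambda2\delta^2\le A_{\min}+\epsilon. \tag{D2}$$

Suppose that $\delta>\zeta$, and put $\vartheta=(\delta-\zeta)/(\delta-\zeta+\gamma)$. On the links of $E(i)$,

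$$(1-\vartheta)w_i+\vartheta(f^0+\gamma\mathbf 1)\ge(1-\vartheta)f+\vartheta f^0 .$$

The right side is the restriction of a point of $\mathcal F$. Monotonicity, convexity and $W\ge0$ give

$$A_{\min}\le(1-\vartheta)W+\vartheta A_0\le W+(\delta-\zeta)A_0/\gamma .$$

Substituting this in (D2), and using $\epsilon=2\zeta A_0/\gamma$,

$$\frac\lambda2\delta^2\le\frac{(\delta+\zeta)A_0}\gamma<\frac{2\delta A_0}\gamma .$$

Thus $\delta<4A_0/(\lambda\gamma)=\zeta$, a contradiction. Hence $w_i\ge f$ on $E(i)$ for every $i$, and $A(f)\le W\le A_{\min}+\epsilon$.

(b) Choose $\zeta=0$ and $\lambda=2B^2|E|/\epsilon$. Then

$$0\le A_i-\tilde A_i\le\max_v\Big(B\|v\|_1-\frac\lambda2\|v\|^2\Big)=\frac{B^2|E(i)|}{2\lambda}.$$

Summing over nodes gives $0\le A-\tilde A\le\epsilon/2$. So (D1) implies $A(f)\le A_{\min}+\epsilon$.

Since $A(f^0)-A(0)\le2BHR$, we may take $\epsilon_0=3BHR$. From $|E|\rho\ge R$ and $\epsilon\le BR$ we get $LK=4B^2|E|K/\epsilon\ge\epsilon_0$. Theorem 4.1 therefore gives (D1) in $O(\sqrt{LK/\epsilon})=O(B\sqrt{|E|K}/\epsilon)$ iterations. ■

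## XI. Appendix E

Let $e_i$ be the flow that $s_i$ sends to $v_{i-1}$. Put $e_0=e_{J+1}=0$ and $i_0=(J+1)/2$. In the left instance, relay $v_i$ pays $D(r+e_{i+1}-e_i)$ for $0\le i\le J$.

The differences $e_{i+1}-e_i$ sum to zero, so $e=0$ is optimal by convexity. For the quadratic cost, Cauchy's inequality on each side of $i_0$ gives

$$A-A_{\min}=\frac L4\sum_{i=0}^J(e_{i+1}-e_i)^2\ge\frac{Le_{i_0}^2}{J+1}. \tag{E1}$$

For the piecewise linear cost,

$$A-A_{\min}=B\sum_{i=0}^J[e_{i+1}-e_i]_+\ge Be_{i_0}. \tag{E2}$$

By reflection, the same lower bounds hold in the right instance with $e_{i_0}$ replaced by $r-e_{i_0}$.

*Proof of Theorem 5.1:* The instances differ only at $v_0$ and $v_J$. Both are at distance $J$ from $s_{i_0}$, even when link directions are ignored. After fewer than $J$ rounds, $e_{i_0}$ therefore has the same distribution in both instances.

One of $\mathbb E\,e_{i_0}$ and $\mathbb E(r-e_{i_0})$ is at least $r/2$. In the corresponding instance, (E1) and Jensen's inequality give expected error at least $Lr^2/(4(J+1))$, and (E2) gives at least $Br/2$. Substituting $\rho=r$ and $R=Jr$ completes the proof. ■

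*Proof of Theorem 5.2:* At source $s_i$, the marginal cost of the route through $v_{i-1}$ exceeds that of the route through $v_i$ by $\frac L2(2e_i-e_{i-1}-e_{i+1})$.

The update $\Gamma$ (equations (38)–(41) of [1]) moves flow from the dearer route to the cheaper one. The amount moved is $\eta$ times the difference in marginal cost, truncated at the flow available, and only an unused link can be blocked. In the absence of truncation and blocking, the update is

$$e_i\leftarrow(1-\eta L)e_i+\frac{\eta L}2(e_{i-1}+e_{i+1}),\qquad1\le i\le J. \tag{E3}$$

Since $0<\eta L\le1$ and $J\ge3$, this keeps every $e_i$ in $(0,r/2]$, starting from $e_i=r/2$. So neither truncation nor blocking ever occurs.

The linear map (E3) preserves order. It has the eigenvector $\sin(\pi i/(J+1))$, with eigenvalue

$$1-\eta L\Big(1-\cos\frac\pi{J+1}\Big)\ge1-\frac{\pi^2}{2(J+1)^2}>0 .$$

Initially $e_i\ge\frac r2\sin(\pi i/(J+1))$. After $m\le(J+1)^2/10$ iterations, Bernoulli's inequality gives

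$$e_{i_0}\ge\frac r2\Big(1-\frac{\pi^2}{20}\Big)\ge\frac r4 .$$

By (E1), the error is at least $Lr^2/(16(J+1))=\epsilon_J$. ■
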